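# Step-size selection of lamellar equilibria from small data in the convex splitting scheme for the Ohta–Kawasaki equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which equilibrium the convex splitting scheme for the mass-conserved Ohta–Kawasaki equation reaches from a small perturbation of the uniform state. Fix the mean $|m|<1/\sqrt3$ and the nonlocal coefficient $\sigma>0$, and let the interfacial width $\epsilon$ be small. On an interval of length $L$, we answer the question for all but finitely many steps $\Delta t$ above an explicit threshold of order $\epsilon^2|\log\epsilon|^4$. Generic perturbations of sufficiently small amplitude converge to a stable lamellar state with
$$(1+o(1))\,\frac{L}{\pi\sqrt\epsilon}\Big(\sigma+\frac{1-3m^2}{\Delta t}\Big)^{1/4}$$
interfaces. Hence one initial value can be steered to order $1/(\epsilon|\log\epsilon|)$ different local minimizers by changing only the step, and none of them is a global minimizer. This consequence also holds on generic boxes in two and three dimensions. The selection persists for finite elements on sufficiently fine meshes. The admissible amplitude and mesh size depend on the data and are not quantified.

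## 1 Introduction

A melt of diblock copolymers separates into fine periodic domains, because its two kinds of monomers repel each other but are chemically linked. Ohta and Kawasaki [13] modelled this by the energy
$$E(u)=\int_\Omega\Big(\frac{\epsilon^2}{2}|\nabla u|^2+\Phi(u)+\frac\sigma2\big|(-\Delta)^{-1/2}(u-m)\big|^2\Big)dx,\qquad \Phi(u)=\frac14(1-u^2)^2,$$
where $m$ is the mean of $u$ and $\epsilon,\sigma>0$. Its mass-conserving gradient flow is
$$u_t-\Delta w+\sigma(u-m)=0,\qquad w=-\epsilon^2\Delta u+u^3-u,\tag{1.1}$$
with homogeneous Neumann conditions for $u$ and $w$.

Equilibrium morphologies are often computed by integrating (1.1) from random data. Eyre's convex splitting scheme (CSS in short) [6] is attractive here, since it decreases $E$ for every step and its fixed points do not depend on the step. Zhang, Li and Jiang [20] constructed block preconditioners for this scheme and used it to compute converged morphologies from random initial values. Their Schur complement preconditioner involves the factor $M+\epsilon\sqrt\zeta S$, where $M$ and $S$ are the mass and stiffness matrices and $\zeta=\Delta t/(1+\sigma\Delta t)$. This factor contains the length $(\epsilon^2\zeta)^{1/4}$, which belongs to the discretization. We ask whether this length survives in the converged morphology. Under the assumptions below it does: for $m=0$ the final layer width is asymptotically $\pi(\epsilon^2\zeta)^{1/4}$.

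The known effects of large steps in the CSS mainly concern the speed of the evolution. Xu, Li, Wu and Bousquet [17] identified the CSS with a delayed implicit scheme for the Allen–Cahn equation, and with an implicit scheme for a perturbed Cahn–Hilliard equation. The slowing of interfaces is studied in [2,5], and the distortion of linear growth rates by splitting or stabilization in [8,16]. Wrong limits have been proved for second-order schemes applied to the spatially homogeneous Allen–Cahn equation [10,18].

For the continuous equations, Grant [7] showed that generic small data for the one-dimensional Cahn–Hilliard equation follow the most unstable mode to the vicinity of a periodic equilibrium. We borrow this strategy. For (1.1) in one dimension, long-term limits were studied numerically in [9], and Cyranka and Wanner [4] gave computer-assisted proofs of connections from the uniform state to minimizers at fixed parameter values. The stability of lamellae was analysed by Ren and Wei [14]. A threshold width of order $\epsilon|\log\epsilon|$ appears in Yip's study of a piecewise quadratic potential in one dimension [19]. We know of no earlier result that determines the limit of the CSS as a function of the step.

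Our contributions, for $|m|<1/\sqrt3$ and on a box, are as follows.

1. Suppose the most amplified mode of the CSS is $\cos(\pi x_1/\ell)$, its eigenvalue is simple, and $\ell/\epsilon$ is large. Suppose also that $\ell$ exceeds
$$\ell_c=\frac{\epsilon}{\sqrt2\,(1-|m|)}\log\frac1{\epsilon^2\sigma}\tag{1.2}$$
by a fixed factor greater than one. Then generic, sufficiently small perturbations converge to a stable lamella of half-period $\ell$. The same selection occurs on sufficiently fine finite element meshes (Theorems 5.1 and 5.4).
2. The scheme has no comparison principle. In its place we prove that, on one half-period and for large $\ell/\epsilon$, it preserves the gradient inequality $-u'\ge\kappa(1-3u^2)\sin x$ for a suitable $\kappa>0$ (Lemma 3.2).
3. The lamellae obtained in this way are stable above the width (1.2). Those with at least three interfaces are unstable below it, so the constant in (1.2) is asymptotically sharp (Theorem 4.2).

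The amplitude of the perturbation is chosen after all other parameters. We make no claim about noise of a prescribed size, for which many modes compete [11].

The rest of the paper is organized as follows. Section 2 describes the discretization. Section 3 follows the most unstable mode through the nonlinear stage, and Section 4 analyses the stability of its limit. Section 5 proves the selection theorems, and Section 6 concludes. Several proofs are placed in the appendices.

Throughout, $\Omega=\prod_{i=1}^d(0,L_i)$ with $d\le3$. The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. We write $H$ for the mean-zero functions in $L^2(\Omega)$, $X=H\cap H^1(\Omega)$, and $G$ for the inverse on $H$ of $-\Delta$ with Neumann conditions. Finally,
$$\lambda_k=(k\pi/L_1)^2,\qquad e_k=\cos(k\pi x_1/L_1),\qquad s=1/\sqrt3,$$
and $|m|<s$ is fixed.

## 2 Numerical discretization

### 2.1 CSS discretization

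The scheme is
$$\frac{u^n-u^{n-1}}{\Delta t}-\Delta w^n+\sigma(u^n-m)=0,\qquad w^n=-\epsilon^2\Delta u^n+(u^n)^3-u^{n-1},\tag{2.1}$$
and each step is assumed to be solved exactly. Equip $H$ with the inner product $\langle f,\varphi\rangle=(f,\varphi)+\Delta t^{-1}(Gf,\varphi)$ and its norm $\|\cdot\|_*$. Eliminating $w^n$ gives $u^n-m=T(u^{n-1}-m)$, where $v=Tf\in X$ solves
$$\epsilon^2(\nabla v,\nabla\varphi)+\zeta^{-1}(Gv,\varphi)+((m+v)^3,\varphi)=\langle f,\varphi\rangle\qquad\forall\varphi\in X.\tag{2.2}$$
The left side is strongly monotone, so $T$ is Lipschitz from $H$ to $X$, and $T0=0$. Since $u^n$ minimizes the convex functional $E(u)+\frac12\|u-u^{n-1}\|_*^2$ on $m+X$,
$$E(u^n)+\tfrac12\|u^n-u^{n-1}\|_*^2\le E(u^{n-1}).\tag{2.3}$$

The linearization $\Lambda$ of $T$ at $0$ is compact and self-adjoint. It multiplies a Neumann eigenfunction with eigenvalue $\lambda>0$ by
$$g(\lambda)=\frac{1+\Delta t\lambda}{1+\sigma\Delta t+3m^2\Delta t\lambda+\epsilon^2\Delta t\lambda^2}.$$
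Differentiation shows that $g$ increases on $(0,\lambda_*)$ and decreases on $(\lambda_*,\infty)$, where $\lambda_*>0$ solves
$$\epsilon^2\Delta t\,\lambda_*^2+2\epsilon^2\lambda_*=1-3m^2+\sigma\Delta t.\tag{2.4}$$
Put $N=T-\Lambda$. Then $Nf$ solves the linearized equation with source $-(3mv^2+v^3)$, where $v=Tf$. The embedding $H^1\subset L^6$ therefore gives
$$\|Nf-N\tilde f\|_*\le C(\|f\|_*+\|\tilde f\|_*)\|f-\tilde f\|_*\qquad(\|f\|_*,\|\tilde f\|_*\le1).\tag{2.5}$$
In this section and Appendix A, constants may depend on all parameters except the mesh size.

The next lemma is Poincaré's classical parametrization of an unstable manifold, in the form that we need.

**Lemma 2.1.** *Suppose the largest eigenvalue $g_*$ of $\Lambda$ exceeds $1$, and let $P$ be its eigenprojection. Then*
$$\Gamma(\xi)=\lim_{n\to\infty}T^n(g_*^{-n}\xi)$$
*exists uniformly on bounded subsets of $H$. The map $\Gamma$ is continuous, $\Gamma(\xi)=\Gamma(P\xi)$, and $\Gamma(g_*\xi)=T\Gamma(\xi)$. For some $r_0>0$,*
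$$\|\Gamma(\xi)-T^j(g_*^{-j}P\xi)\|_*\le Cg_*^{-j}\qquad(\|\xi\|_*\le r_0,\ j\ge0).\tag{2.6}$$

*Proof.* See Appendix A. ∎

An *equilibrium* is a function $U$ with $T(U-m)=U-m$, that is, a critical point of $E$ on $m+X$. We call it *stable* if
$$Q(\varphi)=\epsilon^2\|\nabla\varphi\|^2+(\Phi''(U)\varphi,\varphi)+\sigma(G\varphi,\varphi)$$
is positive on $X\setminus\{0\}$, and *unstable* if $Q$ takes a negative value. The last two terms are compact on $X$. Stability thus implies that $Q$ is coercive, and $U$ is then a strict local minimizer.

A *lamella with $k$ interfaces* is an equilibrium that depends only on $x_1$, is even about the multiples of $\ell=L_1/k$, and has exactly one zero in $(0,\ell)$, where it changes sign.

### 2.2 Finite element discretization

Let $X_h\subset X$ consist of the continuous piecewise linear functions of mean zero on a shape-regular mesh of size $h$. Define $G_h:H\to X_h$ by $(\nabla G_hf,\nabla\varphi)=(f,\varphi)$ for $\varphi\in X_h$. The fully discrete scheme of [20] is $u_h^n-m=T_h(u_h^{n-1}-m)$. Here $T_h:H\to X_h$ is obtained by replacing $X$ and $G$ by $X_h$ and $G_h$ on both sides of (2.2).

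It is standard that $G_h\to G$ in operator norm on $H$. By strong monotonicity, the maps $T_h:H\to X$ are Lipschitz uniformly in $h$. Moreover, $T_hf\to Tf$ in $X$ for each $f$. Indeed, if $\varphi_h\in X_h$ and $\varphi_h\to Tf$ in $X$, then the residual of $\varphi_h$ in the discrete equation tends to zero.

**Lemma 2.2.** *Let $U$ be a stable equilibrium. There is a closed ball $B\subset H$ centred at $U-m$ such that $TB\subset B$ and $m+T^nf\to U$ in $H^1$, uniformly for $f\in B$. For small $h$ there are discrete equilibria $U_h$ such that $m+T_h^nf\to U_h$ for all $f\in B$, and $U_h\to U$ in $H^1$ as $h\to0$.*

*Proof.* See Appendix A. ∎

## 3 Convergence analysis on one cell

We call $k$ *dominant* if $g(\lambda_k)>g(\lambda)$ for every positive Neumann eigenvalue $\lambda\ne\lambda_k$ of $\Omega$. In Sections 3 and 4, $k$ is dominant, $\ell=L_1/k$, and
$$x=\frac{\pi x_1}\ell,\qquad a=\epsilon^2\lambda_k=\frac{\pi^2\epsilon^2}{\ell^2},\qquad b=\frac\sigma{\lambda_k},\qquad\theta=\frac1{\lambda_k\Delta t},\qquad\beta=b+\theta.$$
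In these sections and Appendices B and C, $a$ is sufficiently small. Positive constants $c,C$ depend only on $m$, and $o(1)$ refers to $a\to0$, uniformly in the other parameters.

### 3.1 The cell problem

We have $g(j^2\lambda_k)=(1+\theta j^{-2})/(3m^2+aj^2+\beta j^{-2})$. The inequality $g(\lambda_k)>g(4\lambda_k)$ reads $\beta<4a+\theta(3m^2+5a)$. Since $\theta\le\beta$, we obtain
$$\beta\le\frac{4a}{1-3m^2-5a}\le Ca,\qquad 1+c\le g_*\le\frac2{3m^2+a}.\tag{3.1}$$

By uniqueness in (2.2), $T$ preserves even $2\pi$-periodic functions of $x$. We regard them as functions on the cell $(0,\pi)$, and we let $G$ act in the scaled variable. Successive iterates $u_-$ and $u$ satisfy
$$-au''+u^3=u_-+\mu+r,\qquad u'(0)=u'(\pi)=0,\tag{3.2}$$
where
$$\mu=\frac1\pi\int_0^\pi\Phi'(u)\,dx,\qquad r=\theta G(u_--m)-\beta G(u-m).$$
For mean-zero $v$, the function $(Gv)'=-\int_0^xv$ vanishes at both ends. Hence
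$$|r|+\frac{|r'|}{\sin x}\le Ca\big(\|u_--m\|_\infty+\|u-m\|_\infty\big).\tag{3.3}$$
With $y=-u'$ and $y_-=-u_-'$, differentiation of (3.2) gives
$$-ay''+3u^2y=y_--r',\qquad y(0)=y(\pi)=0.\tag{3.4}$$

### 3.2 Two invariant inequalities

The interval $[-2s,2s]$ is invariant for the mass-constrained equation without spatial derivatives; compare [1]. The nonlocal term $r=O(a)$ could destroy this invariance. It does not, because the interface itself supplies a margin of order $\sqrt a$.

**Lemma 3.1.** *If $u_-$ is continuous and $\|u_-\|_\infty\le2s$, then $\|u\|_\infty\le2s$ and $|\mu|\le2s^3-c\sqrt a$.*

*Proof.* Testing (3.2) with $u-m$ gives $\int u^3(u-m)\le2\|u_--m\|\,\|u-m\|$. Thus $\|u\|_{L^4}+|\mu|\le C$. Evaluating (3.2) at a maximum of $|u|$ and using (3.3) gives $\|u\|_\infty\le C$. Hence $|u''|\le C/a$, and $|u'|\le C/\sqrt a$ by interpolation.

The function $u$ takes the value $m$. Therefore $|u-m|\le(s-|m|)/2$ on a set of measure at least $c\sqrt a$, and $|\Phi'(u)|\le2s^3-c$ on that set. Let $R=\max(\|u\|_\infty,2s)$. The maximum of $|\Phi'|$ on $[-R,R]$ is $R^3-R\ge2s^3$, so
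$$|\mu|\le R^3-R-c\sqrt a.$$
If $R>2s$, then (3.2) at a maximum of $|u|$ gives
$$R^3\le2s+R^3-R-c\sqrt a+Ca,$$
which is impossible for small $a$. Thus $R=2s$ and $R^3-R=2s^3$. ∎

From now on, $\kappa=a^{2/5}$.

**Lemma 3.2.** *Let $u_-\in C^1[0,\pi]$ satisfy $\|u_-\|_\infty\le2s$ and $y_-\ge\kappa(1-3u_-^2)\sin x$. Then*
$$y\ge\kappa(1-3u^2)\sin x.$$

*Proof.* By Lemma 3.1 and (3.3), $|r|\le Ca$ and $|r'|\le Ca\sin x$. Also $y_-\ge-3\kappa\sin x$.

i) We first show that $y\ge-8\kappa\sin x$. Otherwise $y+8\kappa\sin x$ has a negative interior minimum. At that point $|u''|\le8\kappa$ and $y''>0$, so (3.4) gives
$$y_--r'<-24u^2\kappa\sin x.$$
If $3u^2\ge\frac12$, this contradicts $y_--r'\ge-(3\kappa+Ca)\sin x$. If $3u^2<\frac12$, then (3.2) gives
$$|u_-|\le|u|^3+2s^3+Ca\le\tfrac52s^3=\tfrac56s.$$
In that case $y_--r'\ge(\frac{11}{36}\kappa-Ca)\sin x>0$, which is again a contradiction.

ii) Put $q=(1-3u^2)\sin x$, and suppose that $y-\kappa q$ has a negative interior minimum. At that point, i) gives $|u'|\le8\kappa\sin x$, and $u''=-\kappa q'=O(\kappa)$. Hence
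$$q''=-6(u'^2+uu'')\sin x-12uu'\cos x-q=O(\sin x),$$
and $y''\ge\kappa q''\ge-C\kappa\sin x$. Equation (3.4) now yields
$$\kappa(1-3u_-^2)\le3\kappa u^2(1-3u^2)+Ca.$$
At the same point $u_-=u^3-\mu+O(a)$, by (3.2). Therefore
$$\kappa\,p(u,\mu)\le Ca,\qquad p(u,\mu):=1-3(u^3-\mu)^2-3u^2(1-3u^2).\tag{3.5}$$

iii) Direct expansion gives
$$9\,p(st,-2s^3)=(t-1)^2\big[3(t+1)^2+6-(t^2+t-2)^2\big].$$
The bracket is positive for $|t|\le2$. Indeed, $(t^2+t-2)^2$ is at most $81/16$ on $[-2,1]$ and at most $16$ on $[1,2]$. Since $p(-u,-\mu)=p(u,\mu)$, we have $p(u,\pm2s^3)\ge0$ for $|u|\le2s$.

The function $p(u,\mu)+3\mu^2$ is affine in $\mu$. Lemma 3.1 therefore gives
$$p(u,\mu)\ge3(4s^6-\mu^2)\ge c\sqrt a.$$
This contradicts (3.5), because $\kappa\sqrt a=a^{9/10}$. ∎

### 3.3 The most unstable orbits

Fix $z>0$ and put $u_n=m+\Gamma(g_*^nze_k)$ for $n\in\mathbb Z$. By Lemma 2.1, this is an orbit of the cell problem.

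**Lemma 3.3.** *We have $\|u_n-m\|_\infty\to0$ as $n\to-\infty$, and $-u_n'\ge\kappa\sin x$ for some $n$.*

*Proof.* See Appendix B. ∎

**Theorem 3.4.** *As $n\to+\infty$, a subsequence of $u_n$ converges in $C^2[0,\pi]$. Every subsequential limit is an equilibrium $U$ with*
$$\|U\|_\infty\le2s,\qquad -U'\ge\kappa(1-3U^2)\sin x\quad\text{on }[0,\pi].\tag{3.6}$$

*Proof.* By Lemmas 3.1–3.3, $u_n$ satisfies (3.6) for all large $n$. For fixed $a$, equations (3.2) and (3.4) bound the sequence in $C^3$. Finally, (2.3) gives $\|u_n-u_{n-1}\|_*\to0$, so every limit is an equilibrium. ∎

## 4 Stability of the lamellae

Let $U$ be an equilibrium of the cell problem satisfying (3.6), extended evenly and periodically. With $V=G(U-m)$,
$$-aU''+\Phi'(U)+bV=\mu,\qquad -V''=U-m.\tag{4.1}$$
Put $\gamma_j=aU''(j\pi)$ and $\gamma=\max(|\gamma_0|,|\gamma_1|)$. On any interval, write
$$\mathcal L(\varphi)=\int\big(a\varphi'^2+\Phi''(U)\varphi^2\big)dx,\qquad\|\varphi\|_a^2=a\|\varphi'\|^2+\|\varphi\|^2.$$

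**Lemma 4.1.** *The following statements hold.*

(i) *$U$ has exactly one zero $x_0$ in $[0,\pi]$, with $x_0=\pi(1+m)/2+o(1)$ and $|U'(x_0)|\ge c/\sqrt a$. Uniformly on $[0,\pi]$,*
$$U=-\tanh\big((x-x_0)/\sqrt{2a}\big)+o(1).$$
*In particular, $U$ is a lamella with $k$ interfaces.*

(ii) *$\mathcal L(\varphi)\ge c\|\varphi\|_a^2$ for all $\varphi\in H^1(0,\pi)$ with $\varphi(x_0)=0$.*

(iii) *$\gamma=\chi^{1+o(1)}+O(b)$, where $\chi=\exp\big(-\pi(1-|m|)/\sqrt{2a}\big)$.*

*Proof.* See Appendix C. ∎

**Theorem 4.2.** *Let $0<\delta<1$, let $a$ be sufficiently small in terms of $m$ and $\delta$, and let $U$ be as above.*

(i) *If $\ell\ge(1+\delta)\ell_c$, then $U$ is stable in $\Omega$.*

(ii) *If $\ell\le(1-\delta)\ell_c$ and $k\ge3$, then $U$ is unstable.*

*Proof.* By (1.2),
$$ab=\epsilon^2\sigma=\chi^{2\ell_c/\ell}.\tag{4.2}$$
Scale all variables by $\pi/\ell$ and expand in the Neumann eigenfunctions of the cross-section. Then $Q$ becomes a positive multiple of a sum of forms
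$$Q_\nu(\varphi)=\sup_{\psi\in H^1(0,k\pi)}\Big\{\mathcal B(\varphi,\psi)+\nu\big(a\|\varphi\|^2-b\|\psi\|^2\big)\Big\},$$
where
$$\mathcal B(\varphi,\psi)=\mathcal L(\varphi)+b\int_0^{k\pi}(2\varphi\psi-\psi'^2)\,dx.$$
Here $\nu\ge0$ is a transverse eigenvalue and $\varphi\in H^1(0,k\pi)$. When $\nu=0$, $\varphi$ has mean zero.

Let $I_j=((j-1)\pi,j\pi)$. Given numbers $\alpha_1,\dots,\alpha_k$ and functions $\tilde\varphi,\tilde\psi\in H^1(0,k\pi)$, put
$$\varphi=\alpha_jU'+\tilde\varphi,\qquad\psi=\alpha_jV'+\tilde\psi\qquad\text{on }I_j.\tag{4.3}$$
Both functions lie in $H^1$, because $U'$ and $V'$ vanish at the nodes $j\pi$. Set $\alpha_0=\alpha_{k+1}=0$, $t_j=\alpha_j-\alpha_{j+1}$ and $M_j=U(j\pi)-m$. By Lemma 4.1(i), $c\le|M_j|\le C$.

Differentiating (4.1) shows that $(U',V')$ solves the Euler–Lagrange equations of $\mathcal B$. Integration by parts on each $I_j$ therefore gives
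$$\mathcal B(\varphi,\psi)=\mathcal B(\tilde\varphi,\tilde\psi)+2\sum_{j=0}^kt_j\big[\gamma_j\tilde\varphi(j\pi)+bM_j\tilde\psi(j\pi)\big].\tag{4.4}$$

i) Given $\varphi\ne0$, choose $\alpha_j$ so that $\tilde\varphi$ vanishes at the zero of $U$ in $I_j$. Let $\tilde\psi$ be piecewise linear with $\tilde\psi(j\pi)=M_jt_j$. Then
$$\|\tilde\psi'\|^2\le\frac4\pi\sum_jM_j^2t_j^2,\qquad\|\tilde\psi\|\le C|t|,$$
where $|t|$ is the Euclidean norm. On each cell we have the elementary bound
$$\|v\|_\infty^2\le Ca^{-1/2}\|v\|_a^2.\tag{4.5}$$
Since $4/\pi<2$, identity (4.4) and Lemma 4.1(ii) yield
$$\mathcal B(\varphi,\psi)\ge c\|\tilde\varphi\|_a^2+cb|t|^2-C(b+\gamma a^{-1/4})\,|t|\,\|\tilde\varphi\|_a.$$
By (3.1) and (4.2), $\chi^{2/(1+\delta)}\le b\le Ca$. Every fixed power of $a$ is $\chi^{o(1)}$, so Lemma 4.1(iii) gives $(b+\gamma a^{-1/4})^2=o(b)$. Hence
$$\mathcal B(\varphi,\psi)\ge c\big(\|\tilde\varphi\|_a^2+b|t|^2\big)>0.$$
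The last inequality holds because $t=0$ forces all $\alpha_j=0$. This proves that $Q_0$ is positive.

Suppose next that $Q_\nu(\varphi)\le0$ for some $\nu>0$ and $\varphi\ne0$. Taking $\psi=0$ and using $\Phi''\ge-1$ gives $a\|\varphi'\|^2\le\|\varphi\|^2$. For the function $\psi$ constructed above, (4.5) and $|U'(x_0)|\ge c/\sqrt a$ give
$$\|\psi\|^2\le C\sum_j\alpha_j^2\le C\sqrt a\,\|\varphi\|^2.$$
Thus $b\|\psi\|^2\le a\|\varphi\|^2$, and $Q_\nu(\varphi)\ge\mathcal B(\varphi,\psi)>0$. This is a contradiction.

ii) Now (4.2) gives $b\le a^{-1}\chi^{2/(1-\delta)}$, so $b=o(\gamma^2)$. Choose $i\in\{0,1\}$ with $|\gamma_i|=\gamma$. Let $\alpha_{i+1}=\alpha_{i+2}=1$ and let the other $\alpha_j$ vanish. Fix a smooth even function $\rho$, supported in $[-1,1]$, with $\rho(0)=1$ and $\int_0^1\rho=0$. In (4.3) take
$$\tilde\psi=0,\qquad\tilde\varphi=-\frac\omega{\sqrt a}\sum_jt_j\gamma_j\,\rho\Big(\frac{x-j\pi}{\sqrt a}\Big).$$
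For a small fixed $\omega>0$, identity (4.4) gives
$$\mathcal B(\varphi,\psi)\le(C\omega^2-4\omega)\gamma^2/\sqrt a\le-c\gamma^2/\sqrt a.$$
The function $\varphi$ has mean zero. Both $\int_0^x\varphi$ and $\psi'$ are bounded by $C$ and supported in an interval of length $3\pi$. Therefore
$$Q_0(\varphi)=\mathcal B(\varphi,\psi)+b\Big\|\psi'+\int_0^x\varphi\Big\|^2\le-\frac{c\gamma^2}{\sqrt a}+Cb<0.\qquad∎$$

## 5 Selection of the equilibrium

### 5.1 The semi-discrete scheme

**Theorem 5.1.** *Let $|m|<1/\sqrt3$ and $0<\delta<1$. There is $C_0=C_0(m,\delta)$ with the following property. Suppose that $k$ is dominant, that $\lambda_k$ is a simple Neumann eigenvalue of $\Omega$, and that*
$$L_1/k\ge\max\{C_0\epsilon,\ (1+\delta)\ell_c\}.$$
*Then there are stable lamellae $U^+$ and $U^-$ with $k$ interfaces such that the following holds. For every $\xi\in H$ with $\pm(\xi,e_k)>0$ there is $\eta_0>0$, depending on $\xi$ and on the parameters, such that the solution of (2.1) with*
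$$u^0=m+\eta\xi,\qquad0<\eta<\eta_0,$$
*converges to $U^\pm$ in $H^1(\Omega)$.*

No symmetry or regularity of $\xi$ is required. If $\xi$ is random and $(\xi,e_k)\ne0$ almost surely, the limit has $k$ interfaces with probability tending to one as $\eta\to0$.

*Proof.* Choose $C_0$ so that $a\le\pi^2/C_0^2$ is small enough for Sections 3 and 4. For a stable equilibrium $U$, let
$$\mathcal O(U)=\{f\in H:\ m+T^nf\to U\}.$$
These basins are disjoint, and they are open by Lemma 2.2.

Let $z>0$. By Theorems 3.4 and 4.2, the orbit of $\Gamma(ze_k)$ accumulates at $U-m$ for a stable lamella $U$ with $k$ interfaces. Hence $\Gamma(ze_k)\in\mathcal O(U)$. The curve $\{\Gamma(ze_k):z>0\}$ is connected, so it lies in a single basin $\mathcal O(U^+)$. The reflection $x\mapsto\pi-x$ of the cell gives $U^-$ for $z<0$.

Now let $(\xi,e_k)>0$, so that $P\xi=ze_k$ with $z>0$. Write $\eta=tg_*^{-n}$ with $t\in[g_*^{-1},1]$. By Lemma 2.1,
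$$T^n(\eta\xi)-\Gamma(tze_k)\to0\qquad\text{as }\eta\to0.$$
The points $\Gamma(tze_k)$ form a compact subset of the open set $\mathcal O(U^+)$. Thus $\eta\xi\in\mathcal O(U^+)$ for all small $\eta$. The other sign is treated in the same way. ∎

In one dimension, the theorem covers all steps above an explicit threshold, apart from ties.

**Corollary 5.2.** *Fix $\Omega=(0,L)$, $|m|<1/\sqrt3$, $\sigma>0$ and $0<\delta<1$, and let $\epsilon$ be sufficiently small. For all but finitely many*
$$\Delta t\ge(1+\delta)\,\frac{4(1-3m^2)}{\pi^4(1-|m|)^4}\,\epsilon^2|\log\epsilon|^4,\tag{5.1}$$
*the conclusion of Theorem 5.1 holds with an integer $k$ satisfying $|k-L\sqrt{\lambda_*}/\pi|<1$. As $\epsilon\to0$, uniformly in these steps,*
$$k=(1+o(1))\,\frac L{\pi\sqrt\epsilon}\Big(\sigma+\frac{1-3m^2}{\Delta t}\Big)^{1/4}.\tag{5.2}$$

*Proof.* Put $\bar\lambda=\epsilon^{-1}(\sigma+(1-3m^2)/\Delta t)^{1/2}$. By (2.4),
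$$\lambda_*=(\bar\lambda^2+\Delta t^{-2})^{1/2}-\Delta t^{-1}.$$
Under (5.1), both $\bar\lambda$ and $\Delta t\,\bar\lambda$ tend to infinity, so $\lambda_*=(1+o(1))\bar\lambda$. Since $g$ is unimodal, an index maximizing $g(\lambda_k)$ lies at distance less than one from $L\sqrt{\lambda_*}/\pi$. This gives (5.2).

A tie $g(\lambda_k)=g(\lambda_{k+1})$ means
$$\Delta t\,(\epsilon^2\lambda_k\lambda_{k+1}-\sigma)=1-3m^2-\epsilon^2(\lambda_k+\lambda_{k+1}).$$
Only finitely many $k$ occur, and the right side is positive for each of them. So ties exclude finitely many steps.

Finally, $\ell_c/\epsilon=(1+o(1))\sqrt2\,|\log\epsilon|/(1-|m|)$. Hence (5.1) and (5.2) give $L/k\ge(1+\delta/8)\ell_c$ for small $\epsilon$. Since $\ell_c/\epsilon\to\infty$, Theorem 5.1 applies with $\delta/8$ in place of $\delta$. ∎

**Corollary 5.3.** *Fix $|m|<1/\sqrt3$, $\sigma>0$, $0<\delta<1$, and a box for which $L_1^{-2},\dots,L_d^{-2}$ are linearly independent over $\mathbb Q$. For sufficiently small $\epsilon$, let $\mathcal K$ be the set of integers $k$ with*
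$$\frac{L_1}\pi\Big(\frac\sigma{\epsilon^2}\Big)^{1/4}<k\le\frac{L_1}{(1+\delta)\ell_c}.$$
*This set has order $1/(\epsilon|\log\epsilon|)$ elements. Let $\xi\in H$ satisfy $(\xi,e_k)\ne0$ for all $k\in\mathcal K$, and let $\eta>0$ be sufficiently small. Then, for every $k\in\mathcal K$, the CSS with the same initial value $m+\eta\xi$ and the step*
$$\Delta t_k=\frac{1-3m^2-2\epsilon^2\lambda_k}{\epsilon^2\lambda_k^2-\sigma}$$
*converges to a stable lamella with $k$ interfaces.*

*Each limit $U$ obtained here or in Corollary 5.2 satisfies*
$$E(U)\ge c\,(\epsilon^2\sigma)^{-1/12}\min_{m+X}E,\qquad c=c(m)>0.$$

*Proof.* The assumption on the box makes every Neumann eigenvalue simple. For $k\in\mathcal K$ and small $\epsilon$ we have $\Delta t_k>0$, and (2.4) gives $\lambda_*=\lambda_k$. Thus $k$ is dominant and Theorem 5.1 applies. We take the smallest of the finitely many numbers $\eta_0$.

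In each cell, $U$ passes from near $1$ to near $-1$. The inequality $\frac{\epsilon^2}2|\nabla U|^2+\Phi(U)\ge\epsilon\sqrt{2\Phi(U)}\,|\nabla U|$ then gives $E(U)\ge c|\Omega|\epsilon/\ell$. Since $b\le Ca$, we also have $\epsilon/\ell\ge c(\epsilon^2\sigma)^{1/4}$.

For the minimum we use the usual construction [3,12]. A layered function of mean $m$, with values $\pm1$, half-period $\ell'$ and linear transitions of width $\epsilon$, has energy at most $C|\Omega|(\epsilon/\ell'+\sigma\ell'^2)$. Choosing $\ell'$ comparable to $(\epsilon/\sigma)^{1/3}$ gives $\min E\le C|\Omega|(\epsilon^2\sigma)^{1/3}$. ∎

**Remark 1.** At most one of the limits in Corollary 5.3 can be the limit of the solution of (1.1) with the same initial value. We do not determine that limit. The fastest mode of (1.1) has $\lambda$ near $(1-3m^2)/(2\epsilon^2)$, so its width lies below $\ell_c$.

**Remark 2.** Suppose $k$ is dominant but $\lambda_k$ is multiple, as on a square. Sections 3 and 4 still apply. By the continuity of $\Gamma$, the conclusion of Theorem 5.1 then holds whenever $P\xi$ lies in a sufficiently narrow open cone about $\pm e_k$.

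**Remark 3.** For $L=1$, $m=0$, $\epsilon=10^{-3}$ and $\sigma=100$, the steps $10^{-4}$, $10^{-3}$, $10^{-2}$ and $1$ have dominant indices $96$, $57$, $38$ and $32$. These numbers only illustrate (2.4), since we have not computed $C_0$.

### 5.2 The fully discrete scheme

**Theorem 5.4.** *Under the assumptions of Theorem 5.1, let $h$ be sufficiently small in terms of the parameters and the mesh family. There are discrete equilibria $U_h^\pm$ and functions $e_h\in X_h$, with $U_h^\pm\to U^\pm$ in $H^1$ and $e_h\to e_k$ in $L^2$ as $h\to0$, that have the following property. If $\xi\in X_h$ and $\pm(\xi,e_h)>0$, then the finite element solution with $u_h^0=m+\eta\xi$ converges to $U_h^\pm$ for all sufficiently small $\eta>0$.*

The mesh need not respect the symmetry of the lamella.

*Proof.* The function $\tilde g(t)=g(1/t)$, with $\tilde g(0)=0$, is continuous on $[0,\infty)$. We have $\Lambda=\tilde g(G)$, and the linearization of $T_h$ at zero is $\Lambda_h=\tilde g(G_h)$. Hence $\Lambda_h\to\Lambda$ in norm. For small $h$, its largest eigenvalue $g_h$ is simple and uniformly separated from the rest of the spectrum. Moreover $g_h\to g_*$, and suitable eigenvectors $e_h$ converge to $e_k$.

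Estimate (2.5) and Lemma 2.1 hold for $T_h$ with constants independent of $h$. Let $\Gamma_h$ be the resulting map. By (2.6) and $T_h\to T$, we have $\Gamma_h(ze_h)\to\Gamma(ze_k)$ uniformly on $J=[z_0/(2g_*),z_0]$, for a small fixed $z_0>0$.

Let $B$ be the ball of Lemma 2.2 for $U^+$. By compactness there is $n$ such that $T^n\Gamma(ze_k)$ lies in the interior of $B$ for all $z\in J$. Then $T_h^n\Gamma_h(ze_h)\in B$ for all $z\in J$ and small $h$. Since $\Gamma_h(g_h\,\cdot)=T_h\Gamma_h$, the whole curve $\{\Gamma_h(ze_h):z>0\}$ lies in the open basin of $U_h^+$. The same holds for $z<0$ and $U_h^-$. The last paragraph of the proof of Theorem 5.1 now applies. ∎

## 6 Conclusion

The CSS decreases the Ohta–Kawasaki energy for every step and has exactly the right equilibria. Nevertheless, for small $\epsilon$ and generic, sufficiently small perturbations of the uniform state, the step decides which equilibrium is reached. We proved this for all but finitely many steps in the range (5.1) in one dimension. In two and three dimensions we proved it for steps with a simple, lamellar dominant mode of sufficient width. Noise of fixed amplitude, steps below the threshold, and non-lamellar dominant modes are not treated here.

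## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Write $g=g_*$ and $B_n=\{f:\|f\|_*\le2r_0g^{-n}\}$. For small $r_0$ we claim that
$$\|T^jf-T^j\tilde f\|_*\le2g^j\|f-\tilde f\|_*\qquad(f,\tilde f\in B_n,\ j\le n).\tag{A.1}$$
If this holds for all $i<j$, then $\|T^if\|_*\le4r_0g^{i-n}\le1$ on $B_n$. By (2.5), the Lipschitz constant of $T^j$ on $B_n$ is at most
$$\prod_{i<j}(g+Cr_0g^{i-n})\le g^je^{Cr_0/(g-1)}\le2g^j.$$
This proves (A.1) by induction. The identity
$$T^nf-\Lambda^nf=\sum_{j<n}\Lambda^{n-1-j}N(T^jf)\tag{A.2}$$
then gives $\|T^nf-\Lambda^nf\|_*\le C(g^n\|f\|_*)^2$ on $B_n$.

Let $\vartheta=\|\Lambda(I-P)\|/g<1$. For $\|\xi\|_*\le r_0$ and $n\ge j$, both $T^{n-j}(g^{-n}\xi)$ and $g^{-j}P\xi$ lie in $B_j$. Their distance is at most $Cg^{-2j}+r_0g^{-j}\vartheta^{n-j}$. By (A.1),
$$\|T^n(g^{-n}\xi)-T^j(g^{-j}P\xi)\|_*\le Cg^{-j}+2r_0\vartheta^{n-j}.$$
So the sequence is uniformly Cauchy on this ball. Estimate (2.6) and the identity $\Gamma=\Gamma\circ P$ follow. Applying the Lipschitz map $T$ extends the limit to every bounded set and gives $\Gamma(g\xi)=T\Gamma(\xi)$. ∎

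*Proof of Lemma 2.2.* Let $Q(\varphi)\ge2c\|\varphi\|_{H^1}^2$. Put $u=m+Tf$, $\tilde u=m+T\tilde f$ and $\varphi=u-\tilde u$. Subtracting the two equations (2.2) gives
$$\langle f-\tilde f,\varphi\rangle=\|\varphi\|_*^2+Q(\varphi)+\big((u^2+u\tilde u+\tilde u^2-3U^2)\varphi,\varphi\big).$$
If $f$ and $\tilde f$ lie in a small ball about $U-m$, then $u$ and $\tilde u$ are close to $U$ in $H^1$. The right side is then at least $\|\varphi\|_*^2+c\|\varphi\|_{H^1}^2$. Thus $T$ is a strict contraction on that ball.

Since $G_h\to G$ in norm, the same computation applies to $T_h$ for small $h$, on a ball independent of $h$. The discrete norms converge to $\|\cdot\|_*$, so the contraction factor in $\|\cdot\|_*$ can be taken independent of $h$. Because $T_h(U-m)\to U-m$, the map $T_h$ sends the ball into itself, and its fixed point tends to $U-m$. Convergence in $H^1$ follows from the Lipschitz bounds from $H$ to $X$. ∎

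## Appendix B. Proof of Lemma 3.3

**1) The linear stage.** Put $D=3m^2+a$. For even periodic functions $v=\sum_jv_je^{\mathrm ijx}$, use the algebra norm $\|v\|_{\mathcal W}=\sum_j(1+|j|)^2|v_j|$. It bounds both $|v|$ and $|v'|/\sin x$.

The equation for $v=Tf$ can be written as
$$v=\Lambda f-\mathcal A^{-1}(3mv^2+v^3).$$
Here $\mathcal A^{-1}$ removes the mean and divides the $j$th coefficient by $3m^2+aj^2+\beta j^{-2}\ge D$. By dominance, $\Lambda$ has norm $g_*$ in $\mathcal W$. Since $|m|\le\sqrt D$, the contraction principle and uniqueness in (2.2) give
$$\|Nf\|_{\mathcal W}\le CD^{-1/2}(g_*\|f\|_{\mathcal W})^2\qquad\text{if }g_*\|f\|_{\mathcal W}\le c\sqrt D.$$

Take $f=g_*^{-n}A\cos x$ with $0<A\le c\sqrt D$, for a smaller $c$. Since $g_*\ge1+c$, induction in (A.2) gives
$$\|T^jf-\Lambda^jf\|_{\mathcal W}\le CD^{-1/2}(g_*^{j-n}A)^2\qquad(j\le n).$$
Taking $j=n\to\infty$ and using Fatou's lemma, we obtain
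$$\|\Gamma(Ae_k)-A\cos x\|_{\mathcal W}\le CA^2/\sqrt D.\tag{B.1}$$
This proves the first assertion.

If $m\ne0$, then $D\ge c$ and $g_*\le C$. Choose $n$ with $A=g_*^nz\in(a^{1/3}/g_*,a^{1/3}]$. By (B.1), $-u_n'\ge ca^{1/3}\sin x\ge\kappa\sin x$, as required.

**2) The first nonlinear step when $m=0$.** Now $g_*$ is of order $1/a$, and a single step can leave the linear regime. All iterates are odd about $\pi/2$, so $\mu=0$. Testing (3.2) with $u$ gives $\|u\|_\infty\le C\|u_-\|_\infty/a$, and hence $|r|\le C\|u_-\|_\infty$. Evaluating (3.2) at a maximum of $|u|$, we conclude that
$$\|u\|_\infty\le C\min\big\{\|u_-\|_\infty/a,\ \|u_-\|_\infty^{1/3}\big\}.\tag{B.2}$$

Choose $n$ with $A=g_*^nz\in(a/g_*,a]$, so that $A\ge a^2/2$. Let $u_-=u_n$ and $u=u_{n+1}$. By (B.1),
$$\|u_-\|_\infty\le2A,\qquad|y_--A\sin x|\le C\sqrt a\,A\sin x.$$
We work on $(0,\pi/2)$, with $y(0)=y'(\pi/2)=0$. There $-r'=\theta Ky_--\beta Ky$, where $K$ has kernel $\min(x,t)$ and $K\sin=\sin$.

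We use a minorization of Doeblin type. Since $\min(x,t)\ge\sin x\sin t$, the operator
$$K_0v=Kv-(v,\sin)\sin$$
preserves positivity, and $K_0\sin=(1-\pi/4)\sin$. The operator $\mathcal S=(-a\partial_x^2+3u^2)^{-1}$ also preserves positivity, and $\mathcal S\sin\le a^{-1}\sin$. Since $4(1-\pi/4)<0.9$, estimate (3.1) shows that $\mathcal M=\beta K_0\mathcal S$ satisfies
$$\mathcal M\sin\le0.9\sin.$$
Thus $\mathcal M$ has norm at most $0.9$ for the norm $\sup|v|/\sin x$. The function
$$F_0=(I+\mathcal M)^{-1}\sin=\sum_{j\ge0}\mathcal M^{2j}(I-\mathcal M)\sin$$
satisfies $F_0\ge0.1\sin x$. Also $F_0=\sin x-\mathcal MF_0\le\sin x$.

Put $F=-ay''+3u^2y$, so that $y=\mathcal SF$. Equation (3.4) becomes
$$(I+\mathcal M)F=A_1\sin x+O(\sqrt a\,A)\sin x,\qquad A_1=(1+\theta)A-\beta(\mathcal SF,\sin).$$
Hence $F=A_1F_0+O(\sqrt a\,A)\sin x$. Substituting this into the definition of $A_1$ gives
$$A_1\big(1+\beta(\mathcal SF_0,\sin)\big)=A\big(1+O(\sqrt a)\big).$$
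Since $0\le\beta(\mathcal SF_0,\sin)\le4$, we get $A_1\ge A/6$, and so $F\ge cA\sin x$.

Let $A_2=\min(A/a,A^{1/3})$, so that $a/2\le A_2\le1$ and $aA_2+A_2^3\le2A$. By (B.2) and comparison,
$$\|u_{n+1}\|_\infty\le CA_2,\qquad-u_{n+1}'\ge\frac{cA}{a+CA_2^2}\sin x\ge cA_2\sin x.$$

**3) One more step.** By (B.2), $\|u_{n+2}\|_\infty\le CA_2^{1/3}$. In this step, (3.3) gives $|r'|\le CaA_2^{1/3}\sin x=o(A_2)\sin x$. Comparison in (3.4) yields
$$-u_{n+2}'\ge\frac{cA_2}{a+CA_2^{2/3}}\sin x\ge ca^{1/3}\sin x\ge\kappa\sin x.\qquad∎$$

## Appendix C. Proof of Lemma 4.1

Put $y=-U'$. By (4.1),
$$-ay''+\Phi''(U)y=bV',\qquad|V'|\le C\sin x.\tag{C.1}$$

**(i)** Let $s_1=(s+|m|)/2$. By (3.6), $y\ge c\kappa\sin x$ wherever $|U|\le s_1$. So $U$ crosses each level in $[-s_1,s_1]$ only downwards. The set $J=\{x\in(0,\pi):|U|<s_1\}$ is therefore an interval, with $U\ge s_1$ to its left and $U\le-s_1$ to its right. It is nonempty because $U$ takes the value $m$.

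Since $b=o(\kappa)$, equation (C.1) gives $-ay''\ge cy>0$ on $J$. Sturm comparison yields $|J|\le C\sqrt a$. As $U$ is bounded and has mean $m\in(-s_1,s_1)$, both components of the complement of $J$ have length at least $c$. In particular, $U$ has exactly one zero $x_0$.

Take any sequence of such equilibria with $a\to0$. Along a subsequence, $\mu\to\bar\mu$ and $U(x_0+\sqrt a\,t)$ converges in $C^2_{\rm loc}(\mathbb R)$ to a bounded solution of
$$\bar U''=\Phi'(\bar U)-\bar\mu,\qquad\bar U(0)=0.$$
This solution is at least $s_1$ near $-\infty$ and at most $-s_1$ near $+\infty$. It has no critical point, since it would be even about such a point. So it is monotone.

By the first integral, its two limits are double roots of $\Phi(u)-\bar\mu u-\text{const}$. This quartic has no cubic term, so the roots are opposite. Hence $\bar\mu=0$ and $\bar U=-\tanh(t/\sqrt2)$. It follows that $\mu=o(1)$ and $|U'(x_0)|\ge c/\sqrt a$.

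For large fixed $R$, consider an extremum of $U$ on $[0,x_0-R\sqrt a]$ that is not attained at the right endpoint. By (4.1), $\Phi'(U)\ge-o(1)$ at a minimum and $\Phi'(U)\le o(1)$ at a maximum. Since $U\ge s_1$ there, these give $U\ge1-o(1)$ and $U\le1+o(1)$, respectively. The other side is analogous. Letting $R\to\infty$ gives the uniform approximation, and the mass constraint then locates $x_0$.

**(ii)** By (i), it suffices to treat the form $\mathcal L_0$ in which $U$ is replaced by $\Theta=\tanh(|x-x_0|/\sqrt{2a})$, on each side of $x_0$. There $-a\Theta''+(\Theta^2-1)\Theta=0$, and $\Theta$ has a nonnegative outward derivative at the end of the cell. Picone's identity gives
$$\int\big(a\varphi'^2+(\Theta^2-1)\varphi^2\big)dx\ge0,$$
and thus $\mathcal L_0(\varphi)\ge2\|\Theta\varphi\|^2$. Also $a\|\varphi'\|^2\le\mathcal L_0(\varphi)+\|\varphi\|^2$. Splitting the integral at $|x-x_0|=\sqrt a/2$ and using $\varphi(x_0)=0$, we get
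$$\|\varphi\|^2\le\frac a4\|\varphi'\|^2+C\|\Theta\varphi\|^2\le\frac14\|\varphi\|^2+C\mathcal L_0(\varphi).$$
These inequalities prove (ii).

**(iii)** Fix $1<\omega_-<\sqrt2<\omega_+$. By (i), there is $R$ such that $\omega_-^2\le\Phi''(U)\le\omega_+^2$ on $[0,x_R]$ for small $a$, where $x_R=x_0-R\sqrt a$. Moreover, $\sqrt a\,y(x_R)$ tends to a positive constant.

Write $y=y_1+y_2$ on $[0,x_R]$, where $y_1$ solves the homogeneous version of (C.1) with the boundary values of $y$. Comparison gives $|y_2|\le Cb(1-e^{-x/\sqrt a})$, so $a|y_2'(0)|\le Cb$. It also shows that $y_1$ lies between the two functions
$$y(x_R)\,\frac{\sinh(\omega_\pm x/\sqrt a)}{\sinh(\omega_\pm x_R/\sqrt a)}.$$
We differentiate at $0$ and let $\omega_\pm$ approach $\sqrt2$. This gives
$$|\gamma_0|=\exp\big(-(\sqrt2+o(1))\,x_0/\sqrt a\big)+O(b).$$
The same formula holds for $\gamma_1$, with $\pi-x_0$ in place of $x_0$. Since $\min(x_0,\pi-x_0)=\pi(1-|m|)/2+o(1)$, assertion (iii) follows. ∎
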